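# On the exact moment and pilot conditions for kernel M-estimation in single-index regression with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delecroix, Hristache and Patilea (2004) estimate the index of a single-index regression by optimizing a trimmed leave-one-out kernel criterion jointly in the index and the bandwidth. They state root-$n$ normality for a response with four moments, with no polynomial rate required of the pilot estimator used for trimming. We find the exact form of both conditions for smooth, identified models with symmetric errors independent of the covariates, all but one of which are bounded.

Take a smooth loss with bounded derivative, an $n^{-1/4}$-consistent pilot and a wide enough bandwidth range. Then a moment of order $26/17$ suffices for root-$n$ normality, and no smaller order does. Among Pareto-type tails of index above $4/3$ the threshold is $(4+2\sqrt{11})/7\approx1.519$, although a suitable nonrandom bandwidth works for every index above $3/2$.

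The pilot condition, in contrast, must be strengthened. If the variance is finite and an explicit matrix is nonsingular, root-$n$ consistency holds exactly when the pilot error is $O_P(n^{-1/10})$. This yields a counterexample to their main theorem as stated. In our framework, running the procedure twice restores its conclusion.

*Key words:* single-index model, bandwidth selection, robust loss, infinite variance, trimming.

*MSC:* 62G08, 62G20, 62G35.

## 1 Introduction

Suppose that we observe independent copies $(Y_i,X_i)$, $1\le i\le n$, of a vector satisfying
$$Y=r(X\theta_0)+\varepsilon ,\tag{1.1}$$
where $X=(X^{(1)},Z^\top)^\top\in\mathbb R^d$, $X\theta=X^{(1)}+\theta^\top Z$, and both $r$ and $\theta_0\in\Theta\subset\mathbb R^{d-1}$ are unknown. Let $\hat r^i_{\theta,h}$ be the Nadaraya–Watson regression of $Y$ on $X\theta$, computed with bandwidth $h$ and without observation $i$. Given a loss $\rho$ and trimming factors $\tau_i\in\{0,1\}$, one may minimize
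$$\frac1n\sum_{i=1}^n\rho\big(Y_i-\hat r^i_{\theta,h}(X_i\theta)\big)\,\tau_i\tag{1.2}$$
in $\theta$ and $h$ together.

Härdle, Hall and Ichimura (1993) introduced this method for least squares. Delecroix, Hristache and Patilea (2004), hereafter DHP, extended it to general contrasts, including robust losses, and to bandwidths between $n^{-1/4}$ and $n^{-1/8}$. Their trimming is computed from a pilot estimator $\theta_n$. Their main theorem assumes $EY^4<\infty$. Of the pilot it asks only consistency, or the rate $o_P(1/\log n)$ when $X$ is unbounded.

In this paper we determine how far these two conditions can be pushed. We work with symmetric errors independent of $X$, the leading case of DHP's Example 3. We assume that $Z$ is bounded (it may be discrete) and impose the smoothness and identification conditions of Appendix A. For a wide enough bandwidth range we obtain three results.

1. If $\rho'$ is bounded and the pilot is $n^{-1/4}$-consistent, root-$n$ normality holds whenever $E|\varepsilon|^{26/17}<\infty$. For some error law with all lower moments finite, even root-$n$ consistency fails.
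2. For the same losses and pilots, let $P(|\varepsilon|>t)\sim c_\alpha t^{-\alpha}$ with $4/3<\alpha<2$. Root-$n$ normality holds if and only if $\alpha>(4+2\sqrt{11})/7$, and otherwise we give the exact rate. For $3/2<\alpha\le(4+2\sqrt{11})/7$, joint selection loses the root-$n$ rate while a nonrandom bandwidth from the same range keeps it.
3. If the variance is finite, the pilot adds a bias of order $n^{-2/5}|\theta_n-\theta_0|$, which we compute. Unless its coefficient matrix is singular, the rate $O_P(n^{-1/10})$ for the pilot is necessary and sufficient for root-$n$ consistency.

The lower bounds concern the estimator defined by (1.2). They are not information bounds for the model. References to DHP follow the 2004 working paper, which we have not compared with its journal version.

Section 2 relates these results to earlier work, and Section 3 gives the two expansions on which they rest. The theorems are in Section 4 and the counterexample is in Section 5. Assumptions and technical proofs are collected in the appendices.

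## 2 Motivations

### 2.1 Robust losses with a linear smoother

With a robust loss, the asymptotic variance found by DHP involves only $E\rho'(\varepsilon)^2$ and $E\rho''(\varepsilon)$. It is finite however heavy the tails are. The smoother inside (1.2) is nevertheless linear in the responses, so outliers still act on the criterion.

One can avoid this by making the smoother itself robust, as Agostinelli, Bianco and Boente (2017) do for single-index models; see also Leung (2005) on robust cross-validation. That is a different estimator. For (1.2) with a jointly selected bandwidth, we know of no earlier root-$n$ result under infinite variance. Table 1 compares the conditions, with
$$p(\beta)=\frac{4-2\beta}{3-4\beta}.\tag{2.1}$$
This function increases from $3/2$ to $7/4$ as $\beta$ goes from $1/8$ to $1/4$.

*Table 1. Tail conditions for root-$n$ normality. The last three rows are sharp in the sense of Theorems 4.1 and 4.2.*

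| Source | Bandwidth | Order of moment | Pareto index |
|---|---|---|---|
| Härdle, Hall and Ichimura (1993) | joint | all orders | not covered |
| DHP | joint | $4$ | $\alpha>4$ |
| Here | joint, wide range | $26/17$ | $\alpha>(4+2\sqrt{11})/7$ |
| Here | $n^{-1/5}$ | $18/11$ | $\alpha>18/11$ |
| Here | $n^{-\beta}$, $1/8<\beta<1/4$ | $p(\beta)$ | $\alpha>p(\beta)$ |

These thresholds come from a degenerate quadratic form in the errors. Under finite variance, such forms drive the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014). Heavy tails make ours matter at ordinary bandwidths. The logarithm in Theorem 4.2 comes from the tail of a product of two errors, as in Davis and Resnick (1986). Our proofs condition on the absolute values of the errors, a classical device (see Efron (1969)).

### 2.2 Trimming and pilot estimation

A bandwidth of order $n^{-1/5}$ leaves a smoothing bias of order $n^{-2/5}$. This bias is a function of $X\theta_0$, so it is orthogonal to the score for $\theta$. Trimming on $X\theta_0$ preserves the orthogonality, but trimming on $X\theta_n$ does not.

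DHP compare the two trimmed criteria through a bound on their difference. Such a bound does not control their gradients to precision $n^{-1/2}$, and Theorem 4.3 identifies the missing term. The same trimming is used by Lopez (2009), Lopez, Patilea and Van Keilegom (2013) and Hristache, Li and Patilea (2016). Those papers have their own assumptions, and we make no claim about their results.

## 3 Methodology

Let $K$ be a kernel, $K_h=K(\cdot/h)/h$, and
$$\hat f^i_{\theta,h}(t)=\frac1{n-1}\sum_{j\ne i}K_h(t-X_j\theta),\qquad \hat r^i_{\theta,h}(t)=\frac{\sum_{j\ne i}Y_jK_h(t-X_j\theta)}{\sum_{j\ne i}K_h(t-X_j\theta)} .$$
Consider the range
$$\mathcal H_n=[c_1n^{-\beta_2},c_2n^{-\beta_1}],\qquad 1/8<\beta_1\le\beta_2<1/4,$$
with $c_1,c_2>0$. We allow $\beta_1=\beta_2$ with $c_1\le c_2$, so a nonrandom bandwidth is a special case. Given $c>0$, $h_n\in\mathcal H_n$ and a consistent pilot $\theta_n$, DHP's estimator is
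$$(\hat\theta,\hat h)=\underset{\theta\in\Theta,\ h\in\mathcal H_n}{\arg\min}\ \frac1n\sum_{i=1}^n\rho\big(Y_i-\hat r^i_{\theta,h}(X_i\theta)\big)\,1\{\hat f^i_{\theta_n,h_n}(X_i\theta_n)\ge c\}.\tag{3.1}$$

The assumptions of Appendix A are in force throughout. Put $\delta=\theta_n-\theta_0$ and $T=X\theta_0$. Let $f$ be the density of $T$ and $J=\{f\ge c\}=[t_1,t_2]$. Let $\mu(t)$ and $\Omega(t)$ be the mean and variance of $Z$ given $T=t$. With $K_1=\int s^2K(s)ds$, $K_2=\int K^2$ and $\kappa=E\rho''(\varepsilon)$, define
$$b=\frac{K_1}2\Big(r''+\frac{2r'f'}f\Big),\qquad \dot m(X)=r'(T)\{Z-\mu(T)\},$$
$$\Sigma=E[1_J(T)\dot m\dot m^\top],\qquad S_n=\frac1{n\kappa}\sum_{i=1}^n1_J(T_i)\rho'(\varepsilon_i)\dot m(X_i).$$
The property we study is
$$\hat\theta-\theta_0=\Sigma^{-1}S_n+o_P(n^{-1/2}).\tag{3.2}$$
It gives DHP's limit law for $\sqrt n(\hat\theta-\theta_0)$, namely $\mathcal N(0,\kappa^{-2}E[\rho'(\varepsilon)^2]\,\Sigma^{-1})$.

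We abbreviate "with probability tending to one" to w.h.p. We write $\xi=\tilde O(a)$ if $|\xi|\le a(\log n)^C$ w.h.p. for some $C$, and $\xi=\tilde o(a)$ if $|\xi|\le an^{-\gamma}$ w.h.p. for some $\gamma>0$. The bound $a$ may be random. The notation $\xi\asymp_Pa$ means that $\xi/a$ and $a/\xi$ are both $O_P(1)$.

### 3.1 Behavior of $\hat h$

When the variance is infinite, the usual variance term must be replaced by a random one. Set
$$\eta^2=\frac1{n^2}\sum_j\varepsilon_j^21_J(T_j),\qquad v=v(h)=h^4+\frac{\eta^2}h,$$
$$M_n(h)=h^4\int_Jb^2f+\frac{K_2}{n^2h}\sum_j\frac{\varepsilon_j^21_J(T_j)}{f(T_j)} .$$
Let $\tilde h$ minimize $M_n$ over $\mathcal H_n$. Up to constant factors, $M_n$ equals $v$, and $\tilde h$ equals the point of $\mathcal H_n$ nearest to $\eta^{2/5}$. In particular,
$$\tilde h<c_2n^{-\beta_1}\quad\Longrightarrow\quad\eta^2\le C\tilde h^5 .\tag{3.3}$$

**Proposition 3.1** *We have $\hat h/\tilde h\to1$ in probability, and $|\hat\theta-\theta_0|^2=o_P(v(\tilde h))$.*

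### 3.2 Expansion of $\hat\theta$

Let $\bar K=K*K$, and define
$$\Gamma=(br'f\Omega)(t_2)-(br'f\Omega)(t_1),$$
$$Q_n(h)=\frac1{n^2h^2}\sum_{j<k}\varepsilon_j\varepsilon_k(Z_k-Z_j)\,\bar K'\Big(\frac{T_j-T_k}h\Big)\frac{1_J(T_j)1_J(T_k)}{\sqrt{f(T_j)f(T_k)}} .$$

**Proposition 3.2** *Suppose that $v(\tilde h)/\tilde h^2=\tilde o(1)$. Then, with $h=\hat h$,*
$$\begin{aligned}(\Sigma+o_P(1))(\hat\theta-\theta_0)={}&S_n+Q_n(h)+h^2(\Gamma+o_P(1))\delta+o_P(n^{-1/2})\\&+\tilde O\Big(v+(v/h)^{3/2}+\frac{|\delta|v}h+\frac{\eta|\delta|}{\sqrt{|\delta|+h}}\Big).\end{aligned}\tag{3.4}$$

Both propositions are proved in Appendix C. The term $Q_n$ has a simple meaning. Two large errors with nearby indices create overlapping bumps in the fitted curve, and changing $\theta$ moves one bump relative to the other. The criterion decreases when bumps of opposite signs approach or bumps of equal sign separate. The loss does not prevent this, because the bumps act through the residuals of the ordinary observations.

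## 4 The main results

**Theorem 4.1** *Let $\beta_*$ be the point of $[\beta_1,\beta_2]$ nearest to $1/7$, and let $p_*=p(\beta_*)$. Thus $p_*=26/17$ when $\beta_1\le1/7\le\beta_2$.*

*(i) If $E|\varepsilon|^{p_*}<\infty$ and $\delta=O_P(n^{-1/4})$, then (3.2) holds.*

*(ii) Suppose that $\rho'$ is bounded. Keeping the design, link, loss and kernel, one can choose an error law that satisfies Appendix A, has $E|\varepsilon|^p<\infty$ for all $p<p_*$, and has the following property. For every pilot with $\delta=O_P(n^{-1/4})$, including $\theta_n=\theta_0$, the sequence $\sqrt n(\hat\theta-\theta_0)$ is not bounded in probability.*

*(iii) If $E|\varepsilon|^p<\infty$ for all $p<p(\beta_1)$, then $\hat\theta-\theta_0=o_P(n^{-1/4})$ for every consistent pilot. Hence, when $E|\varepsilon|^{p_*}<\infty$, a second run of (3.1) with the first output as pilot satisfies (3.2).*

**Proof.** Assume that all moments of order below $p(\beta_1)\le p_*$ are finite. We claim that
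$$v+(v/h)^{3/2}=\tilde o(n^{-1/2})\quad\text{at }h=\tilde h.\tag{4.1}$$
If $\tilde h<c_2n^{-\beta_1}$, this follows from (3.3) and $\beta_1>1/8$. Otherwise we use Lemma B.4(a), which gives $\eta=O_P(n^{-a})$ for every $a<a_1=(1+2\beta_1)/(4-2\beta_1)$. The terms $\eta^2/h$ and $\eta^3/h^3$ are then $\tilde o(n^{-1/2})$, because
$$2a_1-\beta_1-\frac12=a_1\beta_1>0,\qquad a_1-\beta_1-\frac16=\frac{(1-2\beta_1)(1-3\beta_1)}{6(2-\beta_1)}>0 .$$

Part (iii) follows from (4.1), Proposition 3.1 and part (i). Moreover, (4.1) implies $v/h^2=\tilde o(1)$, and the last term in (3.4) is at most $|\delta|\sqrt v$. For $\delta=O_P(n^{-1/4})$ we therefore obtain
$$(\Sigma+o_P(1))(\hat\theta-\theta_0)=S_n+Q_n(\hat h)+o_P(n^{-1/2}).\tag{4.2}$$

(i) By Lemma D.1(a), it suffices to show that the quantity $q_n$ defined there is $o_P(n^{-1/2})$. Note that (2.1) is equivalent to
$$2/p-2+\beta(2-1/p)=-1/2\quad\text{for }p=p(\beta).\tag{4.3}$$
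Fix $0<\gamma<\min(c_1,c_2)$. On the event $\{\tilde h\ge\gamma n^{-\beta_*}\}$, Lemma D.1(c) and (4.3) give $q_n=o_P(n^{-1/2})$. If $\beta_*<1/7$, then $\beta_*=\beta_2$ and this event is certain. If $\beta_*\ge1/7$, then on the complementary event (3.3) and Lemma D.1(b) give
$$q_n=O_P(\tilde h^{7/2})\le\gamma^{7/2}n^{-1/2}O_P(1),$$
where the $O_P(1)$ factor does not depend on $\gamma$. Let $\gamma\to0$.

(ii) Write $\beta=\beta_*$. For symmetric laws, the function $\Phi$ of Assumption A.4 is the expectation of $\{\rho(\varepsilon+s)+\rho(\varepsilon-s)\}/2-\rho(\varepsilon)$, which is bounded in absolute value by $Cs^2$. That assumption implies $\Phi(s)\ge s^2/C$ on the relevant interval. It therefore survives symmetric perturbations that are small in total variation.

We may thus condition the original law on a large bounded symmetric interval and then mix in symmetric atoms, so that for all $k\ge k_0$
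$$P(|\varepsilon|=y_k)=\pi_k,\qquad y_k=n_k^{3/4-\beta},\quad \pi_k=n_k^{\beta/2-1}\log n_k,\quad n_k=2^{2^k}.$$
The series $\sum\pi_ky_k^p$ converges for $p<(1-\beta/2)/(3/4-\beta)=p_*$, so (4.2) applies.

Take $n=n_k$. Since $n\sum_{l>k}\pi_l\to0$, w.h.p. no error exceeds $y_k$ in absolute value. Also $n\pi_k\to\infty$ and $E[\varepsilon^21\{|\varepsilon|<y_k\}]=o(\pi_ky_k^2)$. Hence
$$\eta^2\asymp_P\bar\eta^2:=\pi_ky_k^2/n=n^{-1/2-3\beta/2}\log n .$$
Thus $\tilde h\asymp_Pa_n$, where $a_n$ is the point of $\mathcal H_n$ nearest to
$$\bar\eta^{2/5}=n^{-\beta+(7\beta-1)/10}(\log n)^{1/5}.$$
If $\beta>1/7$ then $\beta=\beta_1$, and if $\beta<1/7$ then $\beta=\beta_2$. In every case,
$$C^{-1}n^{-\beta}\le a_n\le Cn^{-\beta}(\log n)^{1/5}.$$

Apply Lemma D.1(d) with $\mathcal E_n=\{|y|=|y'|=y_k\}$ and $\lambda_n=y_k^2$. Here $na_n\pi_k\to0$ and $\nu_n=n^2a_n\pi_k^2\to\infty$. With probability at least $1/288$,
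$$|Q_n(\tilde h)|\ge C^{-1}\bar\eta^2a_n^{-3/2}\ge C^{-1}n^{-1/2}(\log n)^{7/10}.$$
By Lemma D.1(a) and (b), $Q_n(\hat h)-Q_n(\tilde h)=o_P(\bar\eta^2a_n^{-3/2})$. The conclusion follows from (4.2). ■

The law in (ii) produces many outliers of the same size. Regular tails give a different threshold.

**Theorem 4.2** *Suppose that $\delta=O_P(n^{-1/4})$ and that $t^\alpha P(|\varepsilon|>t)\to c_\alpha\in(0,\infty)$, where*
$$\max\{4/3,\ (1+\beta_1)/(1-\beta_1)\}<\alpha<2 .$$
*Let $\beta_\alpha$ be the point of $[\beta_1,\beta_2]$ nearest to $\frac25(1-1/\alpha)$, and put*
$$e_n=n^{2/\alpha-2+\beta_\alpha(2-1/\alpha)}(\log n)^{1/\alpha}.$$
*If $\alpha>p(\beta_\alpha)$, then (3.2) holds. Otherwise $\sqrt n\,e_n\to\infty$, and $\hat\theta-\theta_0$ is $O_P(e_n)$ but not $o_P(e_n)$.*

*When $\beta_1\le(4-\sqrt{11})/5\le\beta_2$, the condition $\alpha>p(\beta_\alpha)$ is equivalent to $\alpha>(4+2\sqrt{11})/7$.*

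**Proof.** We have $\eta\asymp_Pn^{1/\alpha-1}$: truncation at a large multiple of $n^{1/\alpha}$ gives the upper bound, and the largest term gives the lower bound. So $\tilde h\asymp_Pa_n:=n^{-\beta_\alpha}$, and $e_n\asymp_P\eta^2h^{1/\alpha-2}(\log n)^{1/\alpha}$ at $h=\tilde h$.

Next, $1-1/\alpha>\beta_\alpha(1+1/\alpha)$. This is assumed if $\beta_\alpha=\beta_1$, and otherwise it follows from $\beta_\alpha\le\frac25(1-1/\alpha)$. Hence $\eta=\tilde o(h^{1+1/\alpha})$. Consequently $v/h^2=\tilde o(1)$ and $\eta^2/h+\eta^3/h^3=\tilde o(e_n)$. By Proposition 3.2, (4.2) holds with remainder $o_P(n^{-1/2}+e_n)$.

Put $\lambda=(n^2a_n\log n)^{1/\alpha}$, so that $e_n=\lambda/(na_n)^2$. Conditioning on one factor shows that, for $t\ge2$,
$$P(|\varepsilon_1\varepsilon_2|>t)\le Ct^{-\alpha}\log t,\qquad E[\varepsilon_1^2\varepsilon_2^21\{|\varepsilon_1\varepsilon_2|\le t\}]\le Ct^{2-\alpha}\log t .$$
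Consider the pairs for which $|T_j-T_k|$ is at most a fixed multiple of $a_n$. For $A\ge2$, the expected number of them with $|\varepsilon_j\varepsilon_k|>A\lambda$ is at most $CA^{-\alpha}\log A$. For fixed $A$, the sum of $\varepsilon_j^2\varepsilon_k^2$ over the others has expectation $O(\lambda^2)$. Therefore $q_n=O_P(e_n)$.

For the lower bound, fix a small $\gamma>0$ and apply Lemma D.1(d) with $\lambda_n=\gamma\lambda$ and
$$\mathcal E_n=\{(y,y'):|yy'|\ge\gamma\lambda,\ |y|^\alpha\ge na_n,\ |y'|^\alpha\ge na_n\}.$$
We may take $C_2=2c_\alpha$. For large $n$, the constraint on $y'$ is implied by $|yy'|\ge\gamma\lambda$ when $|y|^\alpha\le n$. Hence, with constants independent of $\gamma$,
$$\nu_n\ge C^{-1}n^2a_n(\gamma\lambda)^{-\alpha}E\big[|\varepsilon|^\alpha1\{na_n\le|\varepsilon|^\alpha\le n\}\big]\ge C^{-1}\gamma^{-\alpha}.$$
For small $\gamma$, it follows that $|Q_n(\tilde h)|\ge e_n/C$ with probability at least $1/288$. Lemma D.1(a) and (4.3) now give the first two assertions.

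Finally, the function $2-2/\alpha-\beta_\alpha(2-1/\alpha)$ is continuous and strictly increasing in $\alpha$. When $\beta_\alpha=\frac25(1-1/\alpha)$ it equals $\frac25(1-1/\alpha)(3+1/\alpha)$. This is $1/2$ at $\alpha=(4+2\sqrt{11})/7$, where $\frac25(1-1/\alpha)=(4-\sqrt{11})/5$. ■

**Example (Student likelihood).** Let $\varepsilon$ be Student with $\alpha$ degrees of freedom, $3/2<\alpha\le(4+2\sqrt{11})/7$, and let $\rho(s)=\log(1+s^2/\alpha)$. Choose $\beta_1$ with $p(\beta_1)<\alpha$, choose $\beta_2>1/5$, and take the pilot from Theorem 4.1(iii). With the single bandwidth $n^{-\beta_1}$, the estimator satisfies (3.2). With the bandwidth selected jointly from $[n^{-\beta_2},n^{-\beta_1}]$, it is not root-$n$ consistent.

We now turn to the pilot. The next theorem also covers least squares, provided that $E\varepsilon^4<\infty$.

**Theorem 4.3** *Suppose that $E\varepsilon^2<\infty$ and $\beta_1<1/5<\beta_2$, and let*
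$$h_{opt}=\Big\{\frac{K_2(t_2-t_1)E\varepsilon^2}{4n\int_Jb^2f}\Big\}^{1/5}.$$
*For every consistent pilot,*
$$\hat\theta-\theta_0=\Sigma^{-1}\big(S_n+h_{opt}^2\Gamma\delta\big)+o_P\big(n^{-1/2}+n^{-2/5}|\delta|\big).\tag{4.4}$$
*If $\Gamma$ is nonsingular, then $\hat\theta$ is root-$n$ consistent if and only if $\delta=O_P(n^{-1/10})$, and (3.2) holds if and only if $\delta=o_P(n^{-1/10})$.*

**Proof.** The law of large numbers gives $\tilde h/h_{opt}\to1$, $\eta\asymp_Pn^{-1/2}$ and $v\asymp_Pn^{-4/5}$. By Lemma D.1(a) and (b), $Q_n(\hat h)=O_P(n^{-7/10})$. The four terms inside $\tilde O$ in (3.4) are of order at most
$$n^{-4/5},\qquad n^{-9/10},\qquad n^{-3/5}|\delta|,\qquad n^{-1/2}|\delta|^{1/2}\le n^{-1/20}\big(n^{-1/2}+n^{-2/5}|\delta|\big).$$
This proves (4.4), and both equivalences follow from it. ■

Nonsingularity of $\Gamma$ is not an unusual case. If $r(t)=t$ on $J$, then $\Gamma=K_1\{f'(t_2)\Omega(t_2)-f'(t_1)\Omega(t_1)\}$. This matrix is negative definite whenever $\Omega(t_1)+\Omega(t_2)$ is positive definite.

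## 5 A counterexample

We show that the failure can occur with the pilot that DHP propose. Let $X=(T,Z)^\top$, $\theta_0=0$, $\Theta=[-1/2,1/2]$ and
$$Y=\sin T+\varepsilon,\qquad T,\varepsilon\sim\mathcal N(0,1),\qquad P(Z=\pm1)=1/2,$$
with $T,Z,\varepsilon$ independent. Take $\rho(s)=s^2$, $K(s)=\frac{35}{32}(1-s^2)_+^3$, $c=f(1)$ and $\beta_1<1/5<\beta_2$.

Each $X\theta$ has a positive, smooth and strictly unimodal density. The value of $E(Y\mid X\theta)$ at $(t,z)$ is a strict convex combination of $\sin t$ and $\sin(t+2\theta z)$, with smooth weights. For $\theta\ne0$ it differs from $\sin t$ almost everywhere. It follows that both our assumptions and those of DHP hold. We have $J=[-1,1]$, $\dot m=Z\cos T$ and
$$b(t)=-\tfrac12K_1(\sin t+2t\cos t),\qquad\Gamma=2b(1)\cos(1)f(1)<0 .$$

The pilot of DHP's Appendix E minimizes (1.2) with a fixed trimming set and a bandwidth that may be as large as $n^{-\gamma}$, for any small $\gamma>0$. Use the set $\{|T+Z/2|\le1/2\}$ and the bandwidth $n^{-\gamma}$, with $\gamma<1/20$. On this set $b(T)\dot m(X)>0$ almost surely. By Proposition E.1, $n^{2\gamma}\delta$ tends in probability to a negative constant. Theorem 4.3 then gives
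$$n^{2/5+2\gamma}(\hat\theta-\theta_0)\xrightarrow{P}C>0,\qquad\text{so that}\qquad\sqrt n(\hat\theta-\theta_0)\xrightarrow{P}+\infty .$$

For unbounded $X$, DHP restrict the search to a shrinking ball, for instance of radius $(\log n)^{-2}$. Both $\theta_n$ and $\hat\theta$ lie in that ball w.h.p., so the restriction changes nothing. The example thus contradicts their Theorem 4.1. Taking $c$ smaller does not help, since $\Gamma\neq0$ for $J=[-a,a]$ except at isolated values of $a$.

## 6 Conclusions

Under Appendix A, and for a wide bandwidth range, DHP's two conditions move in opposite directions. With a bounded $\rho'$ and an $n^{-1/4}$-consistent pilot, their fourth moment can be lowered to order $26/17$ and no further. Their pilot, on the other hand, generally needs a polynomial rate. That rate is mild, and a second run of the procedure supplies it.

We have not treated asymmetric or heteroscedastic errors. In the slow regime of Theorem 4.2 we obtain the exact rate but not the limit law.

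## A Appendix: definitions and assumptions

Let $f_\theta$ be the density of $X\theta$. Put $r_\theta(t)=E(Y\mid X\theta=t)$, $m_\theta(x)=r_\theta(x\theta)$, $m=m_{\theta_0}$ and $u=\theta-\theta_0$.

**Assumption A.1** *Model (1.1) holds, $\Theta$ is compact and $\theta_0$ is interior to it. The error is independent of $X$, symmetric and not almost surely zero, and $E|\varepsilon|^{4/3}<\infty$.*

**Assumption A.2** *The vector $Z$ takes values in a compact set $\mathcal Z$. Given $Z=z$, the index $T$ has a density $g(\cdot|z)$. The functions $r$ and $g(\cdot|z)$ and their first two derivatives are bounded and Lipschitz, uniformly in $z$.*

**Assumption A.3** *The set $\{f\ge c\}$ is an interval $J=[t_1,t_2]$, with $f>c$ in its interior and $f'(t_1)>0>f'(t_2)$. There is a compact interval $I$ on which every $f_\theta$, $\theta\in\Theta$, is positive, and whose interior contains $t+u^\top z$ for all $t\in J$, $z\in\mathcal Z$ and $\theta\in\Theta$.*

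**Assumption A.4** *The loss $\rho$ is even, $\rho''$ is bounded and Lipschitz, $E\rho'(\varepsilon)^4<\infty$ and $\kappa>0$. Moreover, $\Phi(s)=E[\rho(\varepsilon+s)-\rho(\varepsilon)]>0$ for $0<|s|\le2\sup|r|$.*

This holds for the Tukey biweight, for $1-e^{-s^2}$ and for the Student losses whenever $\varepsilon$ has a density that decreases strictly on $[0,\infty)$.

**Assumption A.5** *We have $E[1_J(T)(m_\theta-m)^2]>0$ for $\theta\neq\theta_0$. The matrix $\Sigma$ is positive definite, and $\int_Jb^2f>0$.*

**Assumption A.6** *The kernel is a symmetric density supported in $[-1,1]$, and $K''$ is Lipschitz on $\mathbb R$.*

**Assumption A.7** *The pilot $\theta_n$ tends to $\theta_0$ in probability.*

We have $f_\theta(t)=\int g(t-u^\top z|z)\,dP_Z(z)$, and $r_\theta f_\theta$ is the same integral with $rg$ in place of $g$. Hence $f_\theta(t)$ and $r_\theta(t)$ have bounded Lipschitz derivatives up to order two on $\Theta\times I$. Differentiating these formulas shows that $\dot m$ is the gradient of $m_\theta$ at $\theta_0$.

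## B Appendix: Technical lemmas

The letter $C$ denotes a constant that may change from line to line. Bounds written with $C$ or $O(\cdot)$ hold w.h.p., and all bounds are uniform in the parameters involved. We write $P_n$ for the sample average, and $P$ for expectation over a new observation with all estimated quantities held fixed. The symbol $\partial^k$ is any partial derivative of order $k\le2$ in $(\theta,t)$, while $\nabla$ differentiates every occurrence of $\theta$.

Let $\mathcal F$ be generated by the $X_j$ and the $|\varepsilon_j|$. Given $\mathcal F$, the signs of the errors are independent and uniform, a zero error being given an auxiliary sign. A *slab* is a function $\tau(x)=1\{a\le x\vartheta\le a'\}$. We use two standard facts.

- **(F1)** Intersections of slabs with half-spaces form a Vapnik–Červonenkis class. Thus slabs select at most $n^C$ subsets of the sample. If $E\xi^2<\infty$, the process $\sqrt n(P_n-P)$ indexed by the functions $\xi\,\tau(X)1\{X\theta\ge t\}$ is uniformly $O_P(1)$ and asymptotically $L^2$-equicontinuous (van der Vaart and Wellner (1996), Sections 2.5 and 2.6).
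- **(F2)** A polynomial $W$ of degree at most two in independent uniform signs satisfies $\|W\|_q\le(q-1)\|W\|_2$ for $q\ge2$ (Bonami (1970)).

Let $\hat f=\hat f_{\theta,h}(t)$ and $\hat r=\hat r_{\theta,h}(t)$ be the full-sample estimators. Integration by parts and (F1) give $\partial^k(\hat f-E\hat f)=O_P(n^{-1/2}h^{-1-k})$. Since $n^{-1/2}=o(h^2)$,
$$\hat f-f_\theta=O(h),\qquad\partial\hat f=O(1),\qquad\partial^2\hat f=O(1/h).\tag{B.1}$$
Also by (F1),
$$\sum_i\{1+\rho'(\varepsilon_i)^2\}1\{|X_i\theta-t|\le h\}\le Cnh.\tag{B.2}$$
Finally, if $E|\varepsilon|^p<\infty$ with $p\le2$, then
$$\sum_j\varepsilon_j^2\le\Big(\sum_j|\varepsilon_j|^p\Big)^{2/p}\le Cn^{2/p}.\tag{B.3}$$

**Lemma B.1** *Let $W_\omega$ be polynomials of degree at most two in the signs, indexed by a bounded set of fixed dimension. Suppose that their coefficients are $\mathcal F$-measurable and w.h.p. $n^C$-Lipschitz in $\omega$. Then, uniformly in $\omega$,*
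$$W_\omega=\tilde O\big(E(W_\omega^2|\mathcal F)^{1/2}+n^{-10}\big).$$
*The same holds simultaneously for $n^C$ such families.*

**Proof.** By (F2) with $q=(\log n)^2$, the conditional probability that $|W_\omega|$ exceeds $eq\,E(W_\omega^2|\mathcal F)^{1/2}$ is at most $e^{-q}$. Take a union bound over a grid of polynomial size, and use the Lipschitz condition between grid points. ■

The term $n^{-10}$ is negligible in every application below.

**Lemma B.2** *W.h.p. the trimming factors in (3.1) equal $\hat\tau(X_i)$, where $\hat\tau(x)=1\{\hat t_1\le x\theta_n\le\hat t_2\}$ and $|\hat t_l-t_l|\le C(|\delta|+n^{-1/4})$ for $l=1,2$.*

**Proof.** Observation $i$ is kept exactly when
$$\hat f_{\theta_n,h_n}(X_i\theta_n)\ge c\,(n-1)/n+K(0)/(nh_n).$$
By the bound preceding (B.1), $\sup_t|\hat f_{\theta_n,h_n}-f|\le C(|\delta|+n^{-1/4})$, and the derivative of $\hat f_{\theta_n,h_n}$ tends uniformly to $f'$. Being a Lipschitz density, $f$ vanishes at infinity, so $|f-c|$ is bounded below away from $t_1$ and $t_2$. Since $f'(t_l)\ne0$, the level is crossed exactly once near each $t_l$, within the stated distance, and nowhere else. ■

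For a slab $\tau$, define
$$L(\theta,h)=\frac1n\sum_i\tau(X_i)\big\{\rho\big(Y_i-\hat r^i_{\theta,h}(X_i\theta)\big)-\rho(\varepsilon_i)\big\},\qquad N(\theta,t)=\frac1n\sum_j\varepsilon_jK_h(t-X_j\theta).$$
W.h.p. $(\hat\theta,\hat h)$ minimizes $L$ with $\tau=\hat\tau$.

**Lemma B.3** *The estimator $\hat\theta$ is consistent.*

**Proof.** By Lemma B.1 and (B.3) with $p=4/3$, we have $N=\tilde O(n^{-1/4}/h)=o_P(1)$ on $\Theta\times I\times\mathcal H_n$. By (F1), $P_n[r(T)K_h(t-X\theta)]\to r_\theta f_\theta$ uniformly. Deleting one observation changes these averages and $\hat f$ by at most $C(1+\max_j|\varepsilon_j|)/(nh)=o_P(1)$. Hence $\hat r^i_{\theta,h}(X_i\theta)-m_\theta(X_i)\to0$ uniformly over the retained observations.

On bounded sets, $s\mapsto\rho(\varepsilon+s)$ has Lipschitz constant $|\rho'(\varepsilon)|+C$. The uniform law of large numbers and Lemma B.2 therefore show that $L$ tends uniformly to $E[1_J(T)\Phi(m-m_\theta)]$. This limit is continuous and nonnegative, and it vanishes only at $\theta_0$. ■

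Put $J^s=[t_1-s,t_2+s]$ and $V_s=\{t:\min_l|t-t_l|\le s\}$. Choose a nonrandom $s_n\to0$, with $s_n\ge1/\log n$, such that w.h.p.
$$|\hat\theta-\theta_0|+|\delta|\le s_n,\qquad 1_{J^{-s_n}}(T)\le\hat\tau(X)\le1_{J^{s_n}}(T).$$
Let $C_0=1+\max_{\mathcal Z}|z|$ and $I_n=J^{C_0s_n}$. From now on $|u|\le s_n$, $t\in I_n$, $h\in\mathcal H_n$, and $\tau$ is any slab with $\tau(X)\le1_{J^{s_n}}(T)$. Thus $X\theta\in I_n$ whenever $\tau(X)=1$. We write $\|a\|_n^2=n^{-1}\sum_i\tau(X_i)|a_i|^2$ and
$$R(s)^2=\sum_{j\ne k}\varepsilon_j^2\varepsilon_k^2\,1_J(T_j)1_J(T_k)1\{|T_j-T_k|\le s\}.$$

**Lemma B.4** *Fix $C_1\geq1$.*

*(a) W.h.p. $C^{-1}n^{-1/2}\le\eta\le Cn^{1/p-1}$ for every $p\le2$ with $E|\varepsilon|^p<\infty$. In particular, $(nh)^{-1}\le Cv$ and $v/h=\tilde o(1)$.*

*(b) Uniformly in $1/n\le s\le C_1s_n$, the sum $n^{-2}\sum_j\varepsilon_j^21_{V_s}(T_j)$ is both $o_P(\eta^2)$ and $\tilde O(s\eta^2)$.*

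*(c) If $s$ is a function of $n$ and $\eta$, then $R(s)^2=O_P(sn^4\eta^4)$. Uniformly in $1/n\le s\le1$ we have $R(s)^2=\tilde O(sn^4\eta^4)$, even with $J^{C_1s_n}$ in place of $J$ in the definition of $R$.*

**Proof.** Part (a) follows from the law of large numbers and (B.3).

Define $\eta_+$ as $\eta$ with $J^{C_1s_n}$ in place of $J$. Condition on the errors and on the set of $j$ with $T_j\in J^{C_1s_n}$. These $T_j$ are then independent with a bounded density. So the sum in (b) has conditional mean at most $Cs\eta_+^2$, and the enlarged $R(s)^2$ has conditional mean at most $Csn^4\eta_+^4$.

Markov's inequality at $s=C_1s_n$ gives $\eta_+/\eta\to1$ and the first claim of (b). The $\tilde O$ bounds follow from Markov's inequality with a factor $(\log n)^2$ at the $O(\log n)$ dyadic values of $s$, together with monotonicity in $s$. For the first claim of (c), condition in the same way using $J$. ■

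Write
$$D(\theta,t)=\hat r_{\theta,h}(t)-r_\theta(t)=B+N/\hat f,\qquad D_i=\hat r^i_{\theta,h}(X_i\theta)-m_\theta(X_i),$$
where $B$ does not involve the errors, and put
$$G(\theta,t)^2=v+(nh)^{-2}\sum_j\varepsilon_j^21\{|X_j\theta-t|\le h\}.$$
Under $P$, $P_n$ and $\|\cdot\|_n$, these functions are evaluated at $t=X\theta$. Lemma B.4(b) and (B.2) give
$$\sup G^2\le Cv/h,\qquad\int_{I_n}G^2\le Cv,\qquad\|G\|_n^2\le Cv .\tag{B.4}$$
At $\theta=\theta_0$, for $h\le s\le Cs_n$, Lemma B.4(b) also gives
$$G(\theta_0,t_l)^2=\tilde O(v),\qquad\int_{V_s}G^2=\tilde O(sv).\tag{B.5}$$

**Lemma B.5** *(a) We have $B=h^2b(t)+\tilde O((h+|u|)\sqrt v)$, and $\partial^kB=\tilde O((h+|u|)h^{-k}\sqrt v)$ for $k=1,2$.*

*Moreover, for $k=0,1,2$:*

*(b) $\partial^kN$ and $\partial^kD$ are $\tilde O(h^{-k}G)$.*

*(c) $\tau(X_i)\nabla^kD_i=\tilde O(h^{-k}G(\theta,X_i\theta))$ and $\|\nabla^k(D_i-D)\|_n=\tilde O((nh)^{-1/2}h^{-k}\sqrt v)$.*

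*(d) $P_n[\tau\rho'(\varepsilon_i)\nabla^kD_i]=\tilde O(n^{-1/2}h^{-k}\sqrt v)$.*

**Proof.** (a) We have $B=B_0/\hat f$ with $B_0=P_n[\{r(T)-r_\theta(t)\}K_h(t-X\theta)]$. Taylor expansion gives
$$EB_0=h^2bf_\theta+O(h^2(h+|u|)),\qquad\partial^kEB_0=O(h^{3-k}),\quad k=1,2 .$$
The summands of $\partial^kB_0$ are bounded by $C(h+|u|)h^{-1-k}1\{|X\theta-t|\le h\}$ and are $n^C$-Lipschitz in $(\theta,t,h)$. Bernstein's inequality on a polynomial grid yields
$$\partial^k(B_0-EB_0)=\tilde O\big((h+|u|)h^{-k}(nh)^{-1/2}\big),\qquad k=0,1,2.$$
Conclude with (B.1) and Lemma B.4(a).

(b) Apply Lemma B.1 to $\partial^kN$, and then use (a) and (B.1).

(c) At the point $X_i\theta$,
$$\hat r^i-\hat r=-\frac{K(0)}{nh\hat f-K(0)}\,(Y_i-\hat r).\tag{B.6}$$
By (B.1) and (b), it follows that $\nabla^k(D_i-D)=\tilde O(h^{-k}(1+|\varepsilon_i|)/(nh))$. Now use $(1+|\varepsilon_i|)/(nh)\le CG(\theta,X_i\theta)$ and $\|1+|\varepsilon|\|_n\le C\sqrt n\,\eta$.

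(d) Write $D_i=B_i+\sum_{j\ne i}w_{ij}\varepsilon_j$, where $B_i$ and $w_{ij}$ depend only on the design. Part (a) and (B.6) with zero errors give $\nabla^kB_i=\tilde O(h^{-k}\sqrt v)$. By (B.1),
$$|\nabla^kw_{ij}|\le Cn^{-1}h^{-1-k}1\{|X_i\theta-X_j\theta|\le h\}.$$
Since $\rho'$ is odd, the average in (d) is a centered polynomial of degree two in the signs. By (B.2), its conditional second moment is at most
$$\frac1{n^2}\sum_i\tau(X_i)\rho'(\varepsilon_i)^2\Big\{|\nabla^kB_i|^2+2\sum_{j\ne i}|\nabla^kw_{ij}|^2\varepsilon_j^2\Big\}=\tilde O(n^{-1}h^{-2k}v).$$
Apply Lemma B.1, with one family for each subset selected by a slab. ■

## C Appendix: The expansion of the criterion

An absolutely continuous function $\varphi$ on $I_n$ satisfies $\varphi(s)=\varphi(\min I_n)+\int_{I_n}\varphi'(t)1\{s\ge t\}dt$. Therefore, for fixed square integrable $\xi$, (F1) gives
$$\big|(P_n-P)[\tau\,\xi\,\varphi(X\theta)]\big|\le O_P(n^{-1/2})\int_{I_n}(|\varphi|+|\varphi'|)\tag{C.1}$$
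simultaneously for all $\varphi$, including random ones.

**Lemma C.1** *(a) We have $L(\theta,h)=\frac\kappa2P[\tau(m_\theta-m+D)^2]+o_P(|u|^2+v)$.*

*(b) If $v/h^2=\tilde o(1)$ and $|u|=\tilde O(\sqrt v)$, then $\nabla^2L=\kappa P[\tau\dot m\dot m^\top]+o_P(1)$.*

*(c) If $v/h^2=\tilde o(1)$, then at $\theta_0$*
$$-\nabla L=P_n[\tau\rho'(\varepsilon)\dot m]-\kappa P[\tau D(\dot m+\nabla D)]+\tilde o(n^{-1/2})+\tilde O\big(v+(v/h)^{3/2}\big).$$

**Proof.** The $i$th residual is $\varepsilon_i-\Delta_i$, with $\Delta_i=(m_\theta-m)(X_i)+D_i$. By Lemma B.5(c) and (B.4),
$$\max_i\tau(X_i)|D_i|=\tilde O(\sqrt{v/h})=\tilde o(1),\qquad\|\nabla^kD_i\|_n=\tilde O(h^{-k}\sqrt v).\tag{C.2}$$

(a) Expand $\rho(\varepsilon_i-\Delta_i)$ to second order. The average remainder is $O(|u|^3)+\tilde o(v)$.

For the linear term, expand $m_\theta$ to second order in $u$ and use (F1) and Lemma B.5(d). This term is $O_P(n^{-1/2}|u|+|u|^3)+\tilde O(n^{-1/2}\sqrt v)$. It is negligible because $n^{-1/2}=\tilde o(\sqrt v)$.

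In the quadratic term, replace $\Delta_i$ by $u^\top\dot m+D$. The difference has norm $O(|u|^2)+\tilde o(\sqrt v)$, so the cost is $o_P(|u|^2+v)$. By (C.1) with $\varphi=1,D,D^2$, replacing $P_n$ by $P$ costs
$$O_P(n^{-1/2}|u|^2)+\tilde O\big(n^{-1/2}h^{-1}(|u|\sqrt v+v)\big)=o_P(|u|^2+v).$$
Finally, replace $u^\top\dot m$ by $m_\theta-m$, again at cost $o_P(|u|^2+v)$.

(b) We have
$$\nabla^2L=P_n[\tau\rho''(\varepsilon-\Delta)\nabla\Delta\nabla\Delta^\top]-P_n[\tau\rho'(\varepsilon-\Delta)\nabla^2\Delta].$$
By (C.2), $\max_i\tau(X_i)|\Delta_i|$ and $\|\nabla\Delta-\dot m\|_n$ tend to zero. So the first term is $\kappa P[\tau\dot m\dot m^\top]+o_P(1)$. In the second term, replacing $\rho'(\varepsilon-\Delta)$ by $\rho'(\varepsilon)$ costs at most
$$C\|\Delta\|_n\|\nabla^2\Delta\|_n=\tilde O(\sqrt v+v/h^2)=o_P(1).$$
What remains is $o_P(1)$, by (F1) and Lemma B.5(d).

(c) At $\theta_0$ we have $-\nabla L=P_n[\tau\rho'(\varepsilon_i-D_i)(\dot m+\nabla D_i)]$. Write
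$$\rho'(\varepsilon_i-D_i)=\rho'(\varepsilon_i)-\rho''(\varepsilon_i)D_i+O(D_i^2).$$
By (C.2), the remainder contributes $\tilde O(v+(v/h)^{3/2})$. By Lemma B.5(d), $P_n[\tau\rho'(\varepsilon_i)\nabla D_i]=\tilde o(n^{-1/2})$.

In the term with $\rho''$, replacing $D_i$ by $D$ costs $\tilde O(n^{-1/2}\sqrt{v/h})$, by Lemma B.5(c). Since $\nabla D=\partial_\theta D+Z\,\partial_tD$, (C.1) shows that replacing $P_n$ by $P$ then costs $n^{-1/2}\tilde O(\sqrt v/h+v/h^2)$. Both costs are $\tilde o(n^{-1/2})$. ■

**Proof of Proposition 3.1.** We evaluate the square in Lemma C.1(a) for $\tau=\hat\tau$. Let $J'$ be either $J^{-C_0s_n}$ or $J^{C_0s_n}$. Then $P[\hat\tau D^2]$ lies between the two values of $\int_{J'}D^2f_\theta$. By Lemma B.5, (B.1) and (B.4),
$$\int_{J'}D^2f_\theta=h^4\int_{J'}b^2f+2h^2\int_{J'}bN+\int_{J'}\frac{N^2}f+\tilde O((h+|u|)v).$$
The second term is $\tilde O(h^2\eta)=\tilde o(v)$, by Lemma B.1.

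Expand $N^2$ as a double sum. By Lemma B.4(b), its diagonal contributes the second term of $M_n(h)$, up to $o_P(v)$. The off-diagonal coefficients are $O(n^{-2}h^{-1})$ and vanish unless $|T_j-T_k|\le C(h+|u|)$. By Lemmas B.1 and B.4(c), they contribute $\tilde O((h+|u|)^{1/2}v)$. Considering $|u|\le v^{1/4}$ and $|u|>v^{1/4}$ separately shows that this is $o_P(|u|^2+v)$. Thus
$$\int_{J'}D^2f_\theta=M_n(h)+o_P(|u|^2+v).$$

Since $E(m_\theta-m\mid X\theta)=0$, we may replace $\hat\tau$ by $\hat\tau-1_J(X\theta)$ in the cross term $P[\hat\tau(m_\theta-m)D]$. By the Cauchy–Schwarz inequality, its absolute value is at most
$$C|u|s_n^{1/2}\Big(\int_{I_n}D^2f_\theta\Big)^{1/2}=o_P(|u|^2+v).$$
Also $P[\hat\tau(m_\theta-m)^2]=u^\top\Sigma u+o_P(|u|^2)$. Hence, uniformly,
$$L(\theta,h)=\tfrac\kappa2\{u^\top\Sigma u+M_n(h)\}(1+o_P(1)).$$

Comparing $(\hat\theta,\hat h)$ with $(\theta_0,\tilde h)$ gives $|\hat\theta-\theta_0|^2=o_P(v(\tilde h))$ and $M_n(\hat h)/M_n(\tilde h)\to1$. As a function of $\log h$, $M_n$ has second derivative at least $M_n$. Therefore $M_n(h)\ge M_n(\tilde h)\{1+\frac12\log^2(h/\tilde h)\}$ on $\mathcal H_n$, and $\hat h/\tilde h\to1$. ■

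**Proof of Proposition 3.2.** W.h.p. $\nabla L(\hat\theta,\hat h)=0$. By Proposition 3.1, Lemma C.1(b) applies on the segment from $\theta_0$ to $\hat\theta$. Equicontinuity gives $P_n[\hat\tau\rho'(\varepsilon)\dot m]=\kappa S_n+o_P(n^{-1/2})$. In view of Lemma C.1(c), it remains to evaluate $P[\hat\tau D\dot m]$ and $P[\hat\tau D\nabla D]$ at $\theta_0$. Put $s=C(|\delta|+h)$, with $C$ large.

*The pilot term.* Since $E(\dot m\mid T)=0$, we have $P[\hat\tau D\dot m]=\int\chi D\,dt$, where
$$\chi(t)=r'(t)\int\big[1\{\hat t_1\le t+\delta^\top z\le\hat t_2\}-1\{\hat t_1\le t\le\hat t_2\}\big]\{z-\mu(t)\}\,g(t|z)\,dP_Z(z).$$
The function $\chi$ is bounded and is supported within $C|\delta|$ of $\hat t_1$ and $\hat t_2$. For each $z$, the first indicator shifts both endpoints by $-\delta^\top z$. Integrating first in $t$ therefore gives $\int\chi b=-(\Gamma+o_P(1))\delta$. By Lemma B.5(a),
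$$\int\chi\,(B-h^2b)=\tilde O(|\delta|h\sqrt v)=\tilde O(|\delta|v/h).$$
Next, $\int\chi N/\hat f=n^{-1}\sum_j\varepsilon_j\chi_j$, with $|\chi_j|\le C\min(1,|\delta|/h)1_{V_s}(T_j)$. Apply Lemma B.1, treating $(\delta,\hat t_1,\hat t_2,h)$ as a free parameter, and then Lemma B.4(b). We obtain
$$P[\hat\tau D\dot m]=-h^2(\Gamma+o_P(1))\delta+\tilde O\Big(\frac{|\delta|v}h+\frac{\eta|\delta|}{\sqrt{|\delta|+h}}\Big).\tag{C.3}$$

*The pair term.* By Lemma B.2, $\hat\tau=1_J(T)$ unless $T\in V_s$. By (B.5), replacing $\hat\tau$ by $1_J(T)$ costs $\tilde O(sv/h)=\tilde O(v+|\delta|v/h)$.

Define $N_1(t)=n^{-1}\sum_j\varepsilon_jZ_jK_h(t-T_j)$. It obeys the same bounds as $N$, and $\partial_\theta N=-N_1'$. At $\theta_0$, Lemma B.5 and (B.1) give $|B|+|\partial B|=\tilde O(\sqrt v)$ and
$$D=B+N/f+\tilde O(hG),\qquad\partial_\theta D+\mu\,\partial_tD=(\mu N'-N_1')/f+\tilde O(G).$$
Consequently,
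$$P[1_J(T)D\nabla D]=\int_J(B+N/f)(\mu N'-N_1')\,dt+\tilde O(v).$$
Integrate by parts the three terms $B\mu N'$, $BN_1'$ and $(\mu/f)(N^2)'/2$. By (B.4) and (B.5), each integral is $\tilde O(v)$. The remaining term is
$$-\int_J\frac{NN_1'}f=-\frac1{n^2}\sum_{j,k}\varepsilon_j\varepsilon_kZ_ka_{jk},\qquad a_{jk}=\int_J\frac{K_h(t-T_j)\,(K_h)'(t-T_k)}{f(t)}\,dt .$$

Compare $a_{jk}$ with
$$a^0_{jk}=h^{-2}\bar K'\Big(\frac{T_j-T_k}h\Big)\frac{1_J(T_j)1_J(T_k)}{\sqrt{f(T_j)f(T_k)}} .$$
Both vanish unless $|T_j-T_k|\le2h$. Moreover, $\int_{\mathbb R}K_h(t-T_j)(K_h)'(t-T_k)dt=h^{-2}\bar K'((T_j-T_k)/h)$, and $f$ is Lipschitz. Hence
$$|a_{jk}-a^0_{jk}|\le Ch^{-1}1_J(T_j)1_J(T_k)+Ch^{-2}1_{V_{3h}}(T_j)1_{V_{3h}}(T_k).$$
A quadratic form in the signs with coefficients bounded by $x_jx_k$ has $L^2$ norm at most $2\sum x_j^2$. By Lemmas B.1 and B.4(b), replacing $a$ by $a^0$ thus costs $\tilde O(\eta^2/h)$. Since $a^0$ is antisymmetric, $n^{-2}\sum_{j,k}\varepsilon_j\varepsilon_kZ_ka^0_{jk}=Q_n(h)$. Therefore
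$$P[\hat\tau D\nabla D]=-Q_n(h)+\tilde O(v+|\delta|v/h).\tag{C.4}$$
Equations (C.3) and (C.4) give (3.4). ■

## D Appendix: The order of $Q_n$

**Lemma D.1** *Let $q_n=(n\tilde h)^{-2}R(4\tilde h)$.*

*(a) We have $Q_n(\tilde h)=O_P(q_n)$ and $Q_n(\hat h)-Q_n(\tilde h)=o_P(q_n)$.*

*(b) We have $q_n=O_P(\eta^2\tilde h^{-3/2})$.*

*(c) Let $E|\varepsilon|^p<\infty$ with $1<p<2$, and let $a_n\ge n^{-1/4}$ be nonrandom. Then $q_n1\{\tilde h\ge a_n\}=o_P(n^{2/p-2}a_n^{1/p-2})$.*

*(d) Suppose, possibly along a subsequence, that $\tilde h\asymp_Pa_n$ with $a_n$ nonrandom. Let $\mathcal E_n\subset\{(y,y'):|yy'|\ge\lambda_n\}$ be invariant under exchange of coordinates, with*
$$na_n\sup_yP\{(y,\varepsilon)\in\mathcal E_n\}\le C_2,$$
*and put $\nu_n=n^2a_nP\{(\varepsilon_1,\varepsilon_2)\in\mathcal E_n\}$. There is a constant $C_3$, depending on the sets $\mathcal E_n$ only through $C_2$, such that for large $n$ the inequality $\nu_n\ge C_3$ implies*
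$$P\big\{|Q_n(\tilde h)|\ge C_3^{-1}(na_n)^{-2}\lambda_n\nu_n^{1/2}\big\}\ge1/288 .$$

**Proof.** (a) The bandwidth $\tilde h$ is $\mathcal F$-measurable, and the products of signs over distinct pairs are orthonormal. So for $h\in[\tilde h/2,2\tilde h]$, both $Q_n(h)$ and $hQ_n'(h)$ have conditional second moment at most $Cq_n^2$. This gives the first claim. The second follows from Proposition 3.1 and
$$|Q_n(\hat h)-Q_n(\tilde h)|^2\le|\hat h-\tilde h|\int_{\tilde h/2}^{2\tilde h}|Q_n'(h)|^2dh .$$

(b) The bandwidth $\tilde h$ is within constant factors of a function of $n$ and $\eta$. Apply Lemma B.4(c).

(c) Split the pairs according to whether $|\varepsilon_j\varepsilon_k|\le A$. Concavity and subadditivity of $x\mapsto x^{p/2}$ give
$$ER(s)^p\le(CA^2n^2s)^{p/2}+Cn^2s\,E\big[|\varepsilon_1\varepsilon_2|^p1\{|\varepsilon_1\varepsilon_2|>A\}\big].$$
Since $A$ is arbitrary, $ER(s)^p=o(n^2s)$ uniformly in $s\ge n^{-1/4}$. Therefore
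$$E\sup_{h\ge a_n}\{h^{-2}R(4h)\}^p\le\sum_{l\ge0}(2^la_n)^{-2p}ER(2^{l+3}a_n)^p=o(n^2a_n^{1-2p}),$$
and Markov's inequality applies.

(d) Let $\sigma_n^2=E(|Q_n(\tilde h)|^2\mid\mathcal F)$. By (F2) and Minkowski's inequality, $E(|Q_n(\tilde h)|^4\mid\mathcal F)\le81\sigma_n^4$. The Paley–Zygmund inequality then gives
$$P(|Q_n(\tilde h)|\ge\sigma_n/2\mid\mathcal F)\ge1/144 .$$
It remains to bound $\sigma_n$ from below with probability at least $1/2$.

Choose $x_0>0$ and $\ell>1$ such that $|\bar K'|$ is bounded away from zero on $[x_0,\ell^2x_0]$. There is a fixed $i_0$ such that, with probability at least $3/4$, $\tilde h\in[\ell^ia_n,\ell^{i+1}a_n]$ for some integer $|i|\le i_0$. Let $W_i$ count the pairs $j<k$ such that
$$(\varepsilon_j,\varepsilon_k)\in\mathcal E_n,\quad T_j,T_k\in J,\quad|Z_j-Z_k|\ge c',\quad\ell^{i+1}x_0a_n\le|T_j-T_k|\le\ell^{i+2}x_0a_n .$$
For the relevant $i$, we have $\sigma_n^2\ge C^{-1}(na_n)^{-4}\lambda_n^2W_i$.

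The probability of the three conditions on the design, divided by $a_n$, tends to a positive multiple of
$$\int_J\iint1\{|z-z'|\ge c'\}\,g(t|z)g(t|z')\,dP_Z(z)\,dP_Z(z')\,dt .$$
This integral is positive for small $c'$, because $\Sigma\ne0$. Hence $EW_i\ge\nu_n/C$.

Disjoint pairs are independent. Given one observation, its expected number of partners is at most $CC_2$. Thus $\operatorname{Var}W_i\le(1+CC_2)EW_i$. By Chebyshev's inequality, $W_i\ge EW_i/2$ for all $|i|\le i_0$ with probability at least $1-C/\nu_n$. This is at least $3/4$ when $\nu_n\ge C_3$ with $C_3$ large. ■

## E Appendix: The preliminary estimate

**Proposition E.1** *Let $\tau$ be a fixed slab with $\tau(X)\le1_J(T)$. Suppose that $E[\tau(m_\theta-m)^2]>0$ for $\theta\ne\theta_0$ and that $\Sigma_\tau=E[\tau\dot m\dot m^\top]$ is positive definite. Let $\theta_n$ minimize (1.2) over $\Theta$, with $\tau_i=\tau(X_i)$ and $h=n^{-\gamma}$, $0<\gamma<1/5$. Then $\theta_n$ is consistent. If $E\varepsilon^2<\infty$, then*
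$$n^{2\gamma}(\theta_n-\theta_0)\xrightarrow{P}-\Sigma_\tau^{-1}E[\tau(X)b(T)\dot m(X)].$$

**Proof.** With a fixed slab, Lemma B.2 is not needed. The proofs of Lemmas B.3 to B.5 and C.1 use the upper end of $\mathcal H_n$ only through $h=\tilde o(1)$, so they apply to $h=n^{-\gamma}$. In particular, $\theta_n$ is consistent.

If the variance is finite, then $v\asymp_Ph^4$. Lemma C.1(a) and $L(\theta_n,h)\le L(\theta_0,h)$ give $|\theta_n-\theta_0|=\tilde O(\sqrt v)$. Parts (b) and (c) of that lemma then yield
$$(\Sigma_\tau+o_P(1))(\theta_n-\theta_0)=-P[\tau D\dot m]-P[\tau D\nabla D]+o_P(h^2).$$
Here $P[\tau D\nabla D]=\tilde O(v/h)=\tilde O(h^3)$ and $D=h^2b+N/\hat f+\tilde O(h^3)$. Finally, $P[\tau\dot mN/\hat f]$ is an average of the errors with bounded weights that depend only on the design. It is therefore $O_P(n^{-1/2})=o_P(h^2)$. ■
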